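# The Complexity of Minimizing Convex, Differentiable n-Set Functions

Claude

*Autonomous unpublished manuscript*

A convex $n$-set function whose derivative is $\alpha$-Hölder from $L_1$ to $L_\infty$, $0<\alpha\le1$, is to be minimized from $k$ evaluations of the function and its derivative. Consider the algorithms whose output lies, with a fixed probability $q\in(0,1)$, within a fixed normalized distance $r\in(0,\frac12)$ of a list of at most $2^H$ sets depending on the function. We prove that their least worst-case expected error has the exact order $k^{-(1+3\alpha)/2}+(k+H)^{-\alpha}$. In particular, the optimal rate is $k^{-\alpha}$ for deterministic methods and $k^{-(1+3\alpha)/2}$ for randomized methods. These two rates are also optimal for the approximate Farkas–Minkowski alternative for finitely many such functions.

## 1. INTRODUCTION

Fix a finite measure space $(X,\Gamma,\mu)$ which has no atoms and whose space $L_1$ is separable. For $F:\Gamma^n\to\mathbb R^m$ and $G:\Gamma^n\to\mathbb R^p$, the basic problem of $n$-set programming is

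$$\text{minimize } F(\Omega_1,\dots,\Omega_n)\quad\text{subject to}\quad G(\Omega_1,\dots,\Omega_n)\leqq0. \tag{P}$$

In [15], Morris introduced derivatives and convexity for functions of one set, and in [5] Corley extended them to $n$ sets. In [12], Lin gave a Farkas–Minkowski theorem and first-order conditions for the vector-valued problem. These conditions have the same form as in ordinary convex programming. They do not say how many derivatives must be evaluated to find a nearly optimal set. In [10], Hahn, Leyffer, and Sager proved asymptotic stationarity for a descent method on sets, and in [14] Manns *et al.* related that method to the relaxed problem under a compactness assumption. In [3], Bonnans *et al.* obtained the rate $1/k$, down to the relaxation gap, for a related class of aggregative problems by a randomized Frank–Wolfe method.

In this paper we determine the number of evaluations needed when the functions are convex on $\Gamma^n$ and have $\alpha$-Hölder derivatives (Definition 2.2). The answer involves a second quantity. An algorithm has *dispersion* at most $H$ if, for each objective, its output is with fixed probability close to one of $2^H$ sets (Definition 2.4). For one objective without constraints, Theorem 9 shows that the least worst-case expected error after $k$ evaluations has the exact order

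$$k^{-(1+3\alpha)/2}+(k+H)^{-\alpha}.$$

For Lipschitz derivatives, accuracy $\varepsilon$ therefore costs on the order of $1/\varepsilon$ evaluations deterministically and $1/\sqrt\varepsilon$ with randomization. A method that uses $o(1/\varepsilon)$ evaluations needs at least a constant times $1/\varepsilon$ random bits. On some objective, two independent runs of it return sets that disagree on about half of the space (Corollary 4). The lower bounds persist when a smooth convex relaxation can be evaluated at fractional points, so they also cover methods that relax and then round. For finite systems, Theorem 8 produces an approximate solution or Farkas–Minkowski multipliers at the optimal deterministic and randomized rates, with constants independent of the number of functions. Throughout, only evaluations are counted, and computation between evaluations is free.

In [9], Guzmán and Nemirovski proved a deterministic lower bound $k^{-\alpha}$, up to a logarithm, for functions on a cube that are smooth in the maximum norm. It does not apply to our much smaller class, where smoothness is measured in $L_1$ and a relaxed problem can be solved deterministically at the faster rate of [16]. In [1], Ahn *et al.* studied the conflict between speed and reproducibility caused by inexact oracles on convex domains. In [19], Zhang *et al.* showed that regularization removes it in several cases. For sets, the conflict is present even with an exact oracle. The main new step is a resisting oracle that works against most values of the random seed at once (Theorem 3).

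## 2. PRELIMINARY

We assume $\mu(X)>0$ and regard $\Omega=(\Omega_1,\dots,\Omega_n)$ as the subset $\bigcup_i\Omega_i\times\{i\}$ of $Z=X\times\{1,\dots,n\}$. The space $Z$ carries the atomless probability measure $\nu(\Omega)=\sum_i\mu(\Omega_i)/(n\mu(X))$. All norms, and the pairing $\langle f,u\rangle=\int fu\,d\nu$, refer to $\nu$. Sets that differ by a null set are identified. The metric

$$\rho(\Omega,\Lambda)=\nu(\Omega\,\Delta\,\Lambda)$$

is separable and is equivalent to that of [5, 12]. Put $K=\{u\in L_\infty\mid 0\le u\le1\}$. For a function $y$ on $K$ we write $y(\Omega)$ for $y(\chi_\Omega)$.

**DEFINITION 2.1.** A function $F:\Gamma^n\to\mathbb R$ is *differentiable* if for each $\Omega$ there is $f_\Omega\in L_1$ such that

$$F(\Lambda)=\ell_\Omega(\Lambda)+o(\rho(\Omega,\Lambda)),\qquad\text{where}\quad \ell_\Omega(u)=F(\Omega)+\langle f_\Omega,u-\chi_\Omega\rangle .$$

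The derivative $f_\Omega$ is unique. Its restrictions to the $n$ copies of $X$ are the partial derivatives of [5, 12], multiplied by $n\mu(X)$.

**DEFINITION 2.2.** For $0<\alpha\le1$, the class $\mathscr C_\alpha$ consists of the differentiable $F$ such that, for all $\Omega,\Lambda\in\Gamma^n$,

$$F(\Lambda)\ge\ell_\Omega(\Lambda), \tag{1}$$

$$\|f_\Lambda-f_\Omega\|_\infty\le\rho(\Omega,\Lambda)^\alpha. \tag{2}$$

A Hölder constant $L$ in (2) would multiply all errors below by $L$. Exchanging $\Omega$ and $\Lambda$ in (1) and using (2) gives

$$F(\Lambda)\le\ell_\Omega(\Lambda)+\rho(\Omega,\Lambda)^{1+\alpha}. \tag{3}$$

*Remark.* Differentiable functions that are convex in the sense of Morris sequences satisfy (1), by [12, Lemma 7]. The functions in our lower bounds are convex functions of finitely many integrals, so they are convex along every Morris sequence. Hence the results are the same under either definition of convexity.

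**DEFINITION 2.3.** A *$k$-query algorithm* draws a seed $\omega$ from a probability space independent of $F$ and chooses $Q_1,\dots,Q_{k+1}\in\Gamma^n$ in turn. Each $Q_j$ is a function of $\omega$ and of the *answers* $(F(Q_i),f_{Q_i})$, $i<j$. For each $F$, it is measurable in $\omega$. The *output* is $\hat\Omega=Q_{k+1}$, and the *error* is

$$\sup_{F\in\mathscr C_\alpha}\big(\mathbb E F(\hat\Omega)-\inf F\big).$$

The algorithm *uses $B$ bits* if $\omega$ takes at most $2^B$ values. It is *deterministic* if it uses $0$ bits.

**DEFINITION 2.4.** Fix $0<r<\frac12$ and $0<q<1$. An algorithm has *dispersion at most $H$* if for every $F\in\mathscr C_\alpha$ there is a family $\mathscr L\subset\Gamma^n$ with at most $2^H$ members such that

$$\mathbb P\big(\rho(\hat\Omega,\mathscr L)\le r\big)\ge q .$$

The value $H=\infty$ imposes no restriction. We denote by $e(k,H)$ the infimum of the errors of the $k$-query algorithms of dispersion at most $H$.

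This is an approximate form of list replicability [7]. An algorithm that uses $B$ bits has dispersion at most $B$. The restriction $r<\frac12$ is needed, since every set is within $\frac12$ of $\emptyset$ or of $Z$.

We use the following two standard facts.

(i) *Lyapunov's theorem* [13]. Given $u\in K$ and $g_1,\dots,g_N\in L_1$, there is a set $\Omega$ with $\langle g_i,\chi_\Omega\rangle=\langle g_i,u\rangle$ for all $i$.

(ii) *Bounded differences* [4, Corollary 3.2]. If a function of $b$ independent variables changes by at most $c$ when one variable is changed, then its variance is at most $bc^2/4$.

## 3. MAIN RESULTS

We begin with the lower bounds. As in [9, 17], the hard objectives are maxima of terms with decreasing offsets. We smooth the maximum as follows. Let $\varphi(a)=a$ for $a\ge0$ and $\varphi(a)=\tanh a$ for $a\le0$. Define $\Phi_1(y_1)=y_1$ and

$$\Phi_N(y_1,\dots,y_N)=\Psi+\varphi(y_1-\Psi),\qquad \Psi=\Phi_{N-1}(y_2,\dots,y_N).$$

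For $s>0$, call $y:L_1\to\mathbb R$ *$s$-regular* if it is a convex $C^2$ function of finitely many continuous linear functionals and, for all $u$ and $h$,

$$|Dy(u)h|\le s\|h\|_1,\qquad D^2y(u)(h,h)\le s^2\|h\|_1^2 .$$

**LEMMA 1.** *The functions $\Phi_N$ have the following properties.*

(a) $\max_j(y_j-j+1)\le\Phi_N(y_1,\dots,y_N)\le\max_jy_j$.

(b) *If, for some $i$, $y_i\ge y_j$ for all $j>i$, then $\Phi_N(y_1,\dots,y_N)=\Phi_i(y_1,\dots,y_i)$.*

(c) *If $y_1,\dots,y_N$ are $s$-regular functions, then $\mathscr C_\alpha$ contains the function*

$$F^N(\Omega)=\frac{\Phi_N(y_1(\Omega),\dots,y_N(\Omega))}{9s^{1+\alpha}}. \tag{4}$$

*Proof.* The function $\varphi$ is $C^2$ and satisfies

$$0<\varphi'\le1,\qquad 0\le\varphi''\le2\varphi',\qquad \max(a,-1)\le\varphi(a)\le\max(a,0).$$

Thus $\max(y_1,\Psi-1)\le\Phi_N\le\max(y_1,\Psi)$, and (a) follows by induction. In (b) we may assume $i<N$. Then $y_i\ge\Phi_{N-i}(y_{i+1},\dots,y_N)$ by (a), so $\Phi_{N-i+1}(y_i,\dots,y_N)=y_i$. The recursion now gives (b).

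Put $\theta=\varphi'(y_1-\Psi)$. By induction, $\nabla\Phi_N=(\theta,(1-\theta)\nabla\Psi)$ is a probability vector. For $h=(h_1,h')\in\mathbb R^N$,

$$D^2\Phi_N(h,h)=(1-\theta)D^2\Psi(h',h')+\varphi''(y_1-\Psi)\,(h_1-D\Psi\,h')^2 .$$

The last term lies between $0$ and $8\theta\|h\|_\infty^2$. Hence $0\le D^2\Phi_N(h,h)\le8\|h\|_\infty^2$ by induction.

It follows that $U=\Phi_N(y_1,\dots,y_N)$, as a function on $L_1$, satisfies $|DU\,h|\le s\|h\|_1$ and $0\le D^2U(h,h)\le9s^2\|h\|_1^2$. So $U$ is convex, which gives (1). The Cauchy–Schwarz inequality for $D^2U$ yields

$$\|DU(u)-DU(v)\|_\infty\le\min(2s,\,9s^2\|u-v\|_1)\le9s^{1+\alpha}\|u-v\|_1^\alpha,$$

which gives (2). Q.E.D.

By a *mixture* we mean a finitely supported probability measure $\pi$ on $\Gamma^n$. For fixed $s>0$, put

$$T_\pi(u)=\sum_\Lambda\pi(\Lambda)\exp\big(-s[\nu(\Lambda)+\langle1-2\chi_\Lambda,u\rangle]\big).$$

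For $u\in K$ the square bracket equals $\|u-\chi_\Lambda\|_1$, so $e^{-s}\le T_\pi(u)\le1$. The first and second derivatives of $\log T_\pi$ in a direction $h$ are a mean and a variance of the numbers $-s\langle1-2\chi_\Lambda,h\rangle$. Hence $\log T_\pi$ is $s$-regular.

The next lemma is an approximate form of the competitive optimality of the log-optimal portfolio [2].

**LEMMA 2.** *For every random element $A$ of $K$ there is a mixture $\pi$ such that*

$$\mathbb E\,\frac{T_{\pi'}(A)}{T_\pi(A)}\le4\qquad\text{for all mixtures }\pi'.$$

*Proof.* Let $\delta=e^{-s}$, and choose $\pi$ so that $\mathbb E\log T_\pi(A)$ is within $\delta$ of its supremum over all mixtures. Put $Y=T_{\pi'}(A)/T_\pi(A)$, so that $0\le\delta Y\le1$. Comparison with the mixture $(\pi+\delta\pi')/(1+\delta)$ gives

$$\tfrac12\delta\,\mathbb EY\le\mathbb E\log(1+\delta Y)\le\log(1+\delta)+\delta\le2\delta .$$

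Q.E.D.

**THEOREM 3.** *For $0<r<\frac12$ and $0<\tau<1$ there is $c=c(r,\tau)>0$ with the following property. Given $k\ge1$, $0\le H<\infty$, and any $k$-query algorithm, there is $F\in\mathscr C_\alpha$ such that*

$$\mathbb P\Big(F(\hat\Omega)-\inf F<c(k+H)^{-\alpha}\ \text{ and }\ \rho(\hat\Omega,\mathscr L)\le r\Big)\le\tau$$

*for every nonempty family $\mathscr L\subset\Gamma^n$ with at most $2^H$ members.*

*Proof.* Choose $\kappa=\kappa(\tau)\ge1$ with $\sum_{d\ge1}4(d+1)e^{-\kappa d}\le\tau/4$, and put

$$N=2k+2,\qquad S=H+\log(8N/\tau)+(\kappa+1)N,\qquad s=\frac{2S}{\frac12-r}.$$

We build the objective in $N$ rounds. A later round may change answers given earlier for some seeds, and those seeds then resume from an earlier query. The count of lost rounds resembles the rewinding arguments of interactive coding [18].

*Step 1: Construction.* Round $j$ produces a random set $A_j=A_j(\omega)$ and a nonrandom mixture $\pi_j$. We put

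$$y_j=\log T_{\pi_j}-\kappa j$$

and define $F^j\in\mathscr C_\alpha$ from $y_1,\dots,y_j$ by (4). Let $F^0=0$.

For a given seed, call a pair $i<j$ a *conflict* if $y_j(A_i)\ge y_i(A_i)$. Say that $i$ is *alive at time $j$* if $i\le j$ and there is no conflict $(i,j')$ with $j'\le j$. By Lemma 1(b) and continuity, $F^i,\dots,F^j$ then coincide near $A_i$. Thus

$$i\text{ alive at time }j\quad\Longrightarrow\quad F^i,F^{i+1},\dots,F^j\text{ give the same answer at }A_i. \tag{5}$$

In round $j$, run the algorithm with seed $\omega$ on $F^{j-1}$, obtaining $Q_1,\dots,Q_{k+1}$. Let $p_j$ be the least $p\le k$ such that

$$Q_p\notin\{A_i\mid i\text{ is alive at time }j-1\},$$

and let $p_j=k+1$ if there is no such $p$. Put $A_j=Q_{p_j}$. This is measurable in $\omega$, because $\rho$ is separable. Let $\pi_j$ be the mixture that Lemma 2 gives for $A_j$.

The required function is $F=F^N$. It depends neither on $\omega$ nor on $\mathscr L$.

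*Step 2: With probability at least $1-\tau/2$, the output on $F$ is one of $A_1,\dots,A_N$.* A conflict $(i,j)$ means that $T_{\pi_j}(A_i)\ge e^{\kappa(j-i)}T_{\pi_i}(A_i)$. By Lemma 2 and Markov's inequality, its probability is at most $4e^{-\kappa(j-i)}$.

Call round $l$ *clean* if there is no conflict $(i,j)$ with $i\le l\le j$. A conflict $(i,j)$ affects $j-i+1$ rounds. So the expected number of rounds that are not clean is at most $N\tau/4$. With probability at least $1-\tau/2$, there are therefore at least $N/2=k+1$ clean rounds.

Fix such a seed and a clean round $l$. Put $p=p_l$, and let $Q_1,\dots,Q_p$ be the first $p$ sets of the run on $F^{l-1}$. Each of $Q_1,\dots,Q_{p-1}$ equals some $A_i$ with $i$ alive at time $l-1$, and $Q_p=A_l$. Since $l$ is clean, these indices $i$, and $l$ itself, are alive at time $N$. By (5) and induction along the run, the run on each $F^j$ with $l-1\le j\le N$ begins with the same sets $Q_1,\dots,Q_p$. For $j\ge l$, each of these is an $A_i$ with $i$ alive at time $j$. Hence

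$$p_{j+1}\ge\min(p_l+1,\,k+1)\qquad(l\le j<N).$$

It follows that the $(k+1)$st clean round $l$ has $p_l=k+1$. For this $l$, the runs on $F^{l-1}$ and $F^N$ coincide, and $\hat\Omega=A_l$.

*Step 3: The value of the output.* Let $\pi'$ be uniform on $\mathscr L$. By Lemma 2 and Markov's inequality, with probability at least $1-\tau/2$,

$$T_{\pi'}(A_l)\le(8N/\tau)\,T_{\pi_l}(A_l)\qquad\text{for all }l\le N.$$

Suppose that this holds, that $\hat\Omega=A_l$, and that $\rho(\hat\Omega,\mathscr L)\le r$. Then $T_{\pi'}(A_l)\ge2^{-H}e^{-sr}$, and Lemma 1(a) gives

$$9s^{1+\alpha}F(\hat\Omega)\ge y_l(A_l)-l+1\ge-sr-S .$$

On the other hand, the supports of $\pi_1,\dots,\pi_N$ generate a finite algebra of subsets of $Z$. Let $\Omega^*$ contain exactly half the measure of each of its atoms. Then $\Omega^*$ is at distance $\frac12$ from every set in these supports. So $T_{\pi_j}(\Omega^*)=e^{-s/2}$ for all $j$, and $9s^{1+\alpha}F(\Omega^*)\le-s/2$. Consequently

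$$F(\hat\Omega)-\inf F\ge\frac{s(\frac12-r)-S}{9s^{1+\alpha}}=\frac{S}{9s^{1+\alpha}}\ge\frac{(\frac12-r)^2}{36}\,S^{-\alpha}.$$

Since $S\le C(\tau)(k+H)$, and the two exceptional events have total probability at most $\tau$, the theorem follows. Q.E.D.

**COROLLARY 4.** *Suppose that a sequence of $k$-query algorithms has errors $o(k^{-\alpha})$. Then there are $F_k\in\mathscr C_\alpha$ such that the outputs $\hat\Omega_k,\hat\Omega_k'$ of two independent runs on $F_k$ satisfy $\rho(\hat\Omega_k,\hat\Omega'_k)\to\frac12$ in probability.*

*Proof.* Apply Theorem 3 with $H=1$. Condition on $\hat\Omega'_k$ and take $\mathscr L=\{\hat\Omega'_k,\,Z\setminus\hat\Omega'_k\}$. By Markov's inequality, for fixed $r$ and $\tau$,

$$\mathbb P\big(|\rho(\hat\Omega_k,\hat\Omega_k')-\tfrac12|\ge\tfrac12-r\big)\le\tau+o(1).$$

Now let $r\to\frac12$ and $\tau\to0$ sufficiently slowly with $k$. Q.E.D.

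The second lower bound holds without any restriction on dispersion. It adapts the known method of hidden random directions; see [6].

**THEOREM 5.** *There is an absolute constant $c>0$ such that every $k$-query algorithm has error at least $c\,k^{-(1+3\alpha)/2}$.*

*Proof.* Put $N=k+1$ and $s=16N^{3/2}$. Divide $Z$ into $D$ cells of equal measure. Let $w_1,\dots,w_N$ be constant on each cell, their $ND$ values being independent uniform signs. Put $y_j(u)=s\langle w_j,u\rangle-2j$, and define $F^j$ by (4).

Fix the seed. Consider the auxiliary run in which the $j$th query $Q_j$ is answered by $F^j$. (On answers that fit no member of $\mathscr C_\alpha$, extend the rules of the algorithm arbitrarily.) Then $Q_j$ depends only on $w_1,\dots,w_{j-1}$. For $i\ge j$, the variable $\langle w_i,\chi_{Q_j}\rangle$ has mean zero and variance at most $1/D$. Thus, with probability at least $1-N^2s^2/D$,

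$$s\,|\langle w_i,\chi_{Q_j}\rangle|<1\qquad(1\le j\le i\le N).$$

On this event $y_j(Q_j)>y_i(Q_j)$ for $i>j$. By Lemma 1(b), the auxiliary run is the true run on $F^N$. By Lemma 1(a), $9s^{1+\alpha}F^N(\hat\Omega)\ge-3N$.

Let $\Omega^*=\{\sum_jw_j<0\}$, and let $S$ denote a sum of $N$ independent signs. Each $\langle w_j,\chi_{\Omega^*}\rangle$ is an average of $D$ independent bounded variables with mean $-\mathbb E|S|/(2N)$. Since $\mathbb ES^2=N$ and $\mathbb ES^4\le3N^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{N/3}$. Hence, with probability tending to $1$ as $D\to\infty$, all these averages are at most $-1/(4\sqrt N)$. In that case $9s^{1+\alpha}F^N(\Omega^*)\le-4N$.

For a large $D$ independent of the seed, both events hold together with probability at least $\frac12$. Averaging over the seed, we find a choice of signs for which

$$\mathbb EF^N(\hat\Omega)-\inf F^N\ge\frac N{18s^{1+\alpha}}\ge\frac{N^{-(1+3\alpha)/2}}{18\cdot16^2}.$$

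Q.E.D.

*Remark.* The functions (4) are restrictions of convex functionals on $L_1$ with $\alpha$-Hölder derivative. The proofs of Theorems 3 and 5 apply unchanged if $Q_1,\dots,Q_k$ may be any points of $K$, answered by that functional, provided that the output is a set. With such queries, the minimum over $K$ can be approximated deterministically at the rate $k^{-(1+3\alpha)/2}$ by [16]. The obstruction in Theorem 3 thus lies in passing from a fractional point to a set.

We turn to the upper bounds. For $1\le t\le k$, put

$$\gamma_t=\frac2{t+1},\qquad W_t=\frac{t(t+1)}2,\qquad\lambda_t=\frac t{W_k},\qquad\beta=6k^{3(1-\alpha)/2},$$

and let $W_0=0$. Then $W_t(1-\gamma_t)=W_{t-1}$, $W_t\gamma_t=t$, and $\sum_t\lambda_t=1$. For $\delta\ge0$ we have $\delta^{1+\alpha}\le k^{(1-\alpha)/2}\delta^2+k^{-(1+\alpha)/2}$, as one sees by comparing $\delta$ with $k^{-1/2}$. Therefore

$$W_t\gamma_t^{1+\alpha}\le2k^{1-\alpha},\qquad 3W_t(\gamma_t\delta)^{1+\alpha}\le\beta(\delta^2+1/k). \tag{6}$$

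We need a random substitute for convex combinations of sets. Choose a measurable $\zeta:Z\to[0,1)$ that carries $\nu$ to Lebesgue measure, and call preimages of half-open intervals *intervals of $Z$*. Fix positive integers $b$ and $M$. Let $K_M$ consist of the functions in $K$ with values in $\{0,1/M,\dots,1\}$. Divide $Z$ into $b$ equal intervals $P_1,\dots,P_b$, called *blocks*.

A *pattern of order $t$* is a random vector $\xi=(E_i,\theta_i)_{i\le b}$, obtained as follows. Cut $P_i$ into $t+1$ equal intervals, choose one uniformly, and let $E_i$ be its union with its cyclic successor in $P_i$. Choose $\theta_i$ uniformly in $\{0,1/M,\dots,(M-1)/M\}$. All choices are independent. For $z\in K_M$, define

$$R(\Omega,z;\xi)=\Big(\Omega\setminus\bigcup_iE_i\Big)\cup\bigcup_i\{x\in E_i\mid z(x)>\theta_i\}.$$

Then $\nu(E_i)=\gamma_t/b$ and

$$\mathbb E\chi_{R(\Omega,z;\xi)}=(1-\gamma_t)\chi_\Omega+\gamma_tz. \tag{7}$$

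Random replacement is used in place of convex combination in [3] as well.

**LEMMA 6.** *Let $F\in\mathscr C_\alpha$, $\Omega\in\Gamma^n$, and $z,z'\in K_M$. Let $\xi$ be a pattern of order $t$, and put*

$$\Lambda=R(\Omega,z;\xi),\quad\Lambda'=R(\Omega,z';\xi),\quad u'=\mathbb E\chi_{\Lambda'},\quad\gamma=\gamma_t,\quad\sigma=\gamma/\sqrt b .$$

*Then*

(a) *$\rho(\Lambda,\Lambda')$ has mean $\gamma\|z-z'\|_1$ and variance at most $\sigma^2$;*

(b) $\mathbb E\|f_\Lambda-\mathbb Ef_\Lambda\|_2^2\le4\sigma^{2\alpha}$;

(c) $\mathbb EF(\Lambda')\le\mathbb E\ell_\Lambda(u')+\gamma^{1+\alpha}\big(\|z-z'\|_2^{1+\alpha}+3b^{-\alpha}\big)$.

*Proof.* A point $x$ lies in $\Lambda\,\Delta\,\Lambda'$ with probability $\gamma|z(x)-z'(x)|$. Moreover, $\rho(\Lambda,\Lambda')$ is a sum of $b$ independent variables with values in $[0,\gamma/b]$. This proves (a).

Let $d(\xi,\tilde\xi)$ be $2\gamma/b$ times the number of blocks in which two patterns differ. There are finitely many patterns. So, by (2), for almost every $x$ the function $\psi(\xi)=f_\Lambda(x)$ satisfies

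$$|\psi(\xi)-\psi(\tilde\xi)|\le d(\xi,\tilde\xi)^\alpha\le\sigma^\alpha+\sigma^{\alpha-1}d(\xi,\tilde\xi).$$

Put $\psi_0(\xi)=\min_{\tilde\xi}\big(\psi(\tilde\xi)+\sigma^{\alpha-1}d(\xi,\tilde\xi)\big)$. Then $0\le\psi-\psi_0\le\sigma^\alpha$, and changing one block changes $\psi_0$ by at most $2\sigma^{\alpha-1}\gamma/b$. By (ii), $\operatorname{Var}\psi_0\le\sigma^{2\alpha}$. Hence $\operatorname{Var}\psi\le4\sigma^{2\alpha}$, and integration over $x$ gives (b).

For (c), put $h_i=(\chi_{\Lambda'}-u')\chi_{P_i}$. By (3),

$$F(\Lambda')\le\ell_\Lambda(u')+\sum_i\langle f_\Lambda,h_i\rangle+\rho(\Lambda,\Lambda')^{1+\alpha}.$$

The function $h_i$ depends only on $(E_i,\theta_i)$, has mean zero, and satisfies $\|h_i\|_1\le2\gamma/b$. The set $\Lambda^i=(\Lambda\setminus P_i)\cup(\Omega\cap P_i)$ is independent of $h_i$, and $\rho(\Lambda,\Lambda^i)\le\gamma/b$. Thus

$$\mathbb E\langle f_\Lambda,h_i\rangle=\mathbb E\langle f_\Lambda-f_{\Lambda^i},h_i\rangle\le2(\gamma/b)^{1+\alpha}.$$

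Finally, (a) and Jensen's inequality give

$$\mathbb E\rho(\Lambda,\Lambda')^{1+\alpha}\le\gamma^{1+\alpha}\big(\|z-z'\|_2^2+1/b\big)^{(1+\alpha)/2}\le\gamma^{1+\alpha}\big(\|z-z'\|_2^{1+\alpha}+b^{-\alpha}\big).$$

Adding these estimates proves (c). Q.E.D.

The next algorithm combines these patterns with the accelerated gradient scheme [11, 16]. As in [19], a quadratic term is added to stabilize the auxiliary iterates. From now on, subscripts on sets count iterations.

**THEOREM 7.** *There is $C=C(r,q)\ge1$ such that, for all positive integers $k$ and $b$, some $k$-query algorithm has error at most*

$$C\big(k^{-(1+3\alpha)/2}+(kb)^{-\alpha}\big),$$

*has dispersion at most $Ckb$, and uses at most $Ckb\log(2k)$ bits.*

*Proof.* Put

$$J=\Big\lceil\frac4{r(1-q)}\Big\rceil,\qquad M=Jk,\qquad\varepsilon=36k^{-(1+3\alpha)/2}+20(kb)^{-\alpha},\qquad\eta=J^2\varepsilon .$$

Start with $\Omega_0=\emptyset$ and $z_0=0$. At step $t=1,\dots,k$, draw two new independent patterns $\xi_t,\xi_t'$ of order $t$ and proceed as follows.

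1. Query $\Lambda_t=R(\Omega_{t-1},z_{t-1};\xi_t)$, and write $\ell_t=\ell_{\Lambda_t}$.
2. For each $x$, let $z_t(x)$ be the least minimizer on $\{0,1/M,\dots,1\}$ of
$$\psi_x(v)=tf_{\Lambda_t}(x)v+t\eta v^2+\beta(v-z_{t-1}(x))^2 .$$
3. Put $\Omega_t=R(\Omega_{t-1},z_t;\xi'_t)$.

The output is $\Omega_k$. The seed takes at most $((k+1)M)^{2kb}$ values, which gives the bound on the number of bits.

*Step 1: The error.* Condition on the first $t-1$ steps. Let $\bar\ell$ and $g$ be the conditional means of $\ell_t$ and $f_{\Lambda_t}$, and put

$$u^\circ=(1-\gamma_t)\chi_{\Omega_{t-1}}+\gamma_tz_{t-1},\qquad u'=(1-\gamma_t)\chi_{\Omega_{t-1}}+\gamma_tz_t .$$

Given $\xi_t$ as well, Lemma 6(c) applied to $\xi'_t$ bounds the conditional mean of $F(\Omega_t)$ by

$$\bar\ell(u')+\gamma_t^{1+\alpha}\big(\|z_t-z_{t-1}\|_2^{1+\alpha}+3b^{-\alpha}\big).$$

We have

$$\bar\ell(u')=\ell_t(u')+(\bar\ell-\ell_t)(u^\circ)+\gamma_t\langle g-f_{\Lambda_t},z_t-z_{t-1}\rangle .$$

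By (1), the first term is at most $(1-\gamma_t)F(\Omega_{t-1})+\gamma_t\ell_t(z_t)$. The second term has mean zero. Now take full expectations and put $\delta_t^2=\mathbb E\|z_t-z_{t-1}\|_2^2$. By Lemma 6(b) and the Cauchy–Schwarz inequality, the mean of the third term is at most

$$2\gamma_t^{1+\alpha}b^{-\alpha/2}\delta_t\le2\gamma_t^{1+\alpha}\big(\delta_t^{1+\alpha}+b^{-\alpha}\big).$$

Therefore

$$\mathbb EF(\Omega_t)\le(1-\gamma_t)\mathbb EF(\Omega_{t-1})+\gamma_t\mathbb E\ell_t(z_t)+\gamma_t^{1+\alpha}\big(3\delta_t^{1+\alpha}+5b^{-\alpha}\big).$$

Multiplying by $W_t$, summing, and using (6), we obtain

$$W_k\,\mathbb EF(\Omega_k)\le\sum_t\mathbb E\big[t\ell_t(z_t)+\beta\|z_t-z_{t-1}\|_2^2\big]+\beta+10k^{2-\alpha}b^{-\alpha}. \tag{8}$$

Let $z=z_t(x)$ and $v\in[0,1]$. Comparing $z$ with the adjacent grid point in the direction of $v$ shows that $\psi_x'(z)(v-z)\ge-(\beta+t\eta)|v-z|/M$. Hence

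$$\psi_x(v)-\psi_x(z)\ge(\beta+t\eta)\Big((v-z)^2-\frac{|v-z|}M\Big)\ge\beta(v-z)^2-\frac\beta M-\frac{t\eta}{4M^2}.$$

Taking $v=u(x)$ for a nonrandom $u\in K$ and integrating gives

$$\begin{aligned}
t\ell_t(z_t)+t\eta\|z_t\|_2^2+\beta\|z_t-z_{t-1}\|_2^2\le{}&t\ell_t(u)+t\eta\|u\|_2^2+\frac\beta M+\frac{t\eta}{4M^2}\\
&+\beta\|u-z_{t-1}\|_2^2-\beta\|u-z_t\|_2^2 .
\end{aligned}$$

We insert this in (8). The last two terms telescope to at most $\beta$. Also $k\beta/M\le\beta$, $\eta/(4M^2)\le\varepsilon$, and $3\beta+10k^{2-\alpha}b^{-\alpha}\le W_k\varepsilon$. It follows that

$$\mathbb EF(\Omega_k)+\eta\sum_t\lambda_t\mathbb E\|z_t\|_2^2\le\sum_t\lambda_t\mathbb E\ell_t(u)+\eta\|u\|_2^2+2\varepsilon . \tag{9}$$

Letting $u$ range over characteristic functions and using (1), we see that the error is at most $(J^2+2)\varepsilon$.

*Step 2: The dispersion.* By (7),

$$\bar u:=\mathbb E\chi_{\Omega_k}=\sum_t\lambda_t\mathbb Ez_t .$$

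Averaging (1) over the possible values of $\Omega_k$ gives $\ell_\Lambda(\bar u)\le\mathbb EF(\Omega_k)$ for every set $\Lambda$. Thus (9) with $u=\bar u$ yields

$$\sum_t\lambda_t\mathbb E\|z_t-\bar u\|_2^2=\sum_t\lambda_t\mathbb E\|z_t\|_2^2-\|\bar u\|_2^2\le2/J^2 .$$

Choose a nonrandom $u^*\in K_M$ with $|u^*-\bar u|\le1/(2M)$. Then $\sum_t\lambda_t\mathbb E\|z_t-u^*\|_1\le2/J$.

Define $\Omega_0^*=\emptyset$ and $\Omega^*_t=R(\Omega^*_{t-1},u^*;\xi'_t)$. Since $\xi_t'$ is independent of $(\Omega_{t-1},\Omega^*_{t-1},z_t)$,

$$\mathbb E\rho(\Omega_t,\Omega_t^*)=(1-\gamma_t)\,\mathbb E\rho(\Omega_{t-1},\Omega^*_{t-1})+\gamma_t\mathbb E\|z_t-u^*\|_1 .$$

Hence $\mathbb E\rho(\Omega_k,\Omega_k^*)\le2/J$. So $\rho(\Omega_k,\Omega^*_k)\le r/2$ with probability at least $q$.

It remains to cover the possible values of $\Omega_k^*$. Since $\gamma_1=1$, the first step replaces the whole of $Z$. Thus

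$$\Omega_k^*=\{x\mid u^*(x)>\Theta(\zeta(x))\},$$

where $\Theta$ is a random step function. It has at most $3kb$ jumps: the ends of the blocks, and two more for each block and each step.

Divide $Z$ into $N=3Jkb$ equal intervals. Those on which $\Theta\circ\zeta$ is not constant have total measure at most $1/J$. For each of the $N$ intervals $I$, the sets $I\cap\{u^*>\theta\}$, $0\le\theta<1$, form a chain with measures in $[0,1/N]$. We can therefore select at most $J+1$ of them so that every member of the chain is within $1/(JN)$ of a selected one.

Let $\mathscr L$ consist of all unions of one selected set from each $I$. This family is nonrandom and has at most $(J+1)^{3Jkb}$ members. For every seed, $\rho(\Omega_k^*,\mathscr L)\le2/J\le r/2$. So the dispersion is at most $3Jkb\log_2(J+1)$. Q.E.D.

We next treat vector-valued functions. A query now returns the values and derivatives of all components of $F=(F_1,\dots,F_m)$. For a set $\Omega$ and a probability vector $w\in\mathbb R^m_+$, put

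$$V(\Omega)=\max_jF_j(\Omega),\qquad\operatorname{gap}(\Omega,w)=V(\Omega)-\inf_{\Lambda\in\Gamma^n}\sum_jw_jF_j(\Lambda)\ \ge0 .$$

**THEOREM 8.** *Let $k,m\ge1$. For functions $F:\Gamma^n\to\mathbb R^m$ with all components in $\mathscr C_\alpha$, the following hold.*

(a) *A deterministic $k$-query algorithm returns $(\hat\Omega,w)$ with $\operatorname{gap}(\hat\Omega,w)\le4k^{-\alpha}$.*

(b) *A randomized $k$-query algorithm returns $(\hat\Omega,w)$ with $\mathbb E\operatorname{gap}(\hat\Omega,w)\le25k^{-(1+3\alpha)/2}$.*

*For every $m$, both bounds are optimal up to absolute constants.*

*Proof.* Optimality follows by taking $F_1=\dots=F_m$ and applying Theorem 3 with $H=0$ and Theorem 5.

Let $\ell_{tj}$ be the linearization of $F_j$ at the $t$th query. Put $L_t=\max_j\ell_{tj}$ and

$$v_*=\min_{u\in K}\sum_t\lambda_tL_t(u).$$

The image of $K$ under $(\ell_{tj})_{t,j}$ is a compact convex subset of $\mathbb R^{km}$. By the minimax theorem, there are probability vectors $a_t=(a_{tj})_j$ such that $\sum_{t,j}\lambda_ta_{tj}\ell_{tj}\ge v_*$ on $K$. Both algorithms return $w=\sum_t\lambda_ta_t$. By (1), $\sum_jw_jF_j\ge v_*$ on $\Gamma^n$. So it suffices to bound $V(\hat\Omega)-v_*$.

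(a) We carry out the Frank–Wolfe method [8] by means of Lyapunov's theorem. Start with $\Omega_0=\emptyset$. At step $t$, query $\Omega_{t-1}$ and let $u_t$ minimize $L_t$ on $K$. By (i), choose $\Omega_t$ so that $\chi_{\Omega_t}$ and $(1-\gamma_t)\chi_{\Omega_{t-1}}+\gamma_tu_t$ have the same integrals against $1-2\chi_{\Omega_{t-1}}$ and against the $m$ derivatives just obtained. Then $\rho(\Omega_t,\Omega_{t-1})\le\gamma_t$, and (3) gives

$$V(\Omega_t)\le(1-\gamma_t)V(\Omega_{t-1})+\gamma_tL_t(u_t)+\gamma_t^{1+\alpha}.$$

Multiplying by $W_t$, summing, and using (6), we get $V(\Omega_k)\le v_*+4k^{-\alpha}$.

(b) Use the algorithm of Theorem 7 with its second instruction changed. Starting from $v_0=0$, let $v_t$ minimize $tL_t(u)+\beta\|u-v_{t-1}\|_2^2$ on $K$, and let $z_t$ be $v_t$ rounded down to $K_M$. The minimizer exists by weak* compactness. Strong convexity gives

$$tL_t(v_t)+\beta\|v_t-v_{t-1}\|_2^2\le tL_t(u)+\beta\|u-v_{t-1}\|_2^2-\beta\|u-v_t\|_2^2\qquad(u\in K). \tag{10}$$

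The first query is $\emptyset$ for all $b$ and $M$. We may therefore choose $b$ and $M$ after the first answer, generating the patterns from a sequence of independent uniform variables. Let $h\in L_1$ be $1$ plus the pointwise maximum of the absolute values of the $m$ derivatives at $\emptyset$. By (2), $h$ dominates every derivative of every component.

Fix $t$ and $j$, and write $f$ for the derivative of $F_j$. Put $\tilde\Lambda=R(\Omega_{t-1},z_{t-1};\xi'_t)$ and $u'=(1-\gamma_t)\chi_{\Omega_{t-1}}+\gamma_tz_t$. Given the first $t-1$ steps, $f_{\tilde\Lambda}$ and $f_{\Lambda_t}$ have the same mean $g$. By (3) and (1), both applied at $\tilde\Lambda$,

$$\begin{aligned}
F_j(\Omega_t)&\le F_j(\Lambda_t)+\langle f_{\tilde\Lambda},\chi_{\Omega_t}-\chi_{\Lambda_t}\rangle+\rho(\tilde\Lambda,\Omega_t)^{1+\alpha}\\
&\le\ell_{tj}(u')+\|f_{\tilde\Lambda}-g\|_1+\|f_{\Lambda_t}-g\|_1+|\langle g,\chi_{\Omega_t}-u'\rangle|+\rho(\tilde\Lambda,\Omega_t)^{1+\alpha}.
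\end{aligned}$$

We estimate the terms on the right.

- By Lemma 6(b), each of the two norms has mean at most $2b^{-\alpha/2}$.
- Given everything before $\xi'_t$, the pairing is a sum of independent centered terms bounded by $\int_{P_i}h\,d\nu$. Its second moment is at most $\|h\|_1\max_i\int_{P_i}h\,d\nu$.
- By Lemma 6(a), $\rho(\tilde\Lambda,\Omega_t)$ differs from $\gamma_t\|z_t-z_{t-1}\|_1$ by at most $b^{-1/2}$ in mean. The function $a\mapsto a^{1+\alpha}$ is $2$-Lipschitz on $[0,1]$.
- Replacing $z_t,z_{t-1}$ by $v_t,v_{t-1}$ changes $\ell_{tj}(u')$ by at most $\|h\|_1/M$, and $\|z_t-z_{t-1}\|_1$ by at most $1/M$.

Using (1) and taking the maximum over $j$, we obtain

$$V(\Omega_t)\le(1-\gamma_t)V(\Omega_{t-1})+\gamma_tL_t(v_t)+(\gamma_t\|v_t-v_{t-1}\|_2)^{1+\alpha}+e_t .$$

Here $e_t\ge0$, and $\mathbb Ee_t$ has a bound that depends only on $h,m,b,M$ and tends to zero as $b,M\to\infty$. Choose $b$ and $M$ so that $\sum_t\mathbb Ee_t\le k^{-(1+3\alpha)/2}$. Multiplying by $W_t$ and summing, we find from (6) and (10) that, for every seed,

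$$V(\Omega_k)\le v_*+\frac{2\beta}{W_k}+\sum_te_t .$$

Since $2\beta/W_k\le24k^{-(1+3\alpha)/2}$, this proves (b). Q.E.D.

*Remark.* Suppose that all components of $F$ and $G$ in (P) belong to $\mathscr C_\alpha$, and apply Theorem 8 to $(F-y,G)$ for a target $y\in\mathbb R^m$. If the gap is at most $\varepsilon$, there are two cases. Either every component of $F(\hat\Omega)-y$ and of $G(\hat\Omega)$ is less than $\varepsilon$, or $w\cdot(F-y,G)\ge0$ on all of $\Gamma^n$. In the second case $w$ is a multiplier as in [12, Theorem 2], and it shows that the system $F<y$, $G<0$ has no solution.

Combining these results gives the main theorem.

**THEOREM 9.** *Fix $0<r<\frac12$ and $0<q<1$. There are constants $c,C>0$, depending only on $r$ and $q$, such that for all $0<\alpha\le1$, $k\ge1$, and $0\le H\le\infty$,*

$$c\big(k^{-(1+3\alpha)/2}+(k+H)^{-\alpha}\big)\le e(k,H)\le C\big(k^{-(1+3\alpha)/2}+(k+H)^{-\alpha}\big).$$

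*Proof.* Suppose that an algorithm has dispersion at most $H<\infty$. Take $F$ from Theorem 3 with $\tau=q/2$, and then take the family $\mathscr L$ that Definition 2.4 gives for this $F$. With probability at least $q/2$,

$$F(\hat\Omega)-\inf F\ge c(r,q/2)\,(k+H)^{-\alpha}.$$

Together with Theorem 5, which also covers $H=\infty$, this proves the lower bound.

Let $C_0$ be the constant of Theorem 7. If $H<C_0k$, use Theorem 8(a) with $m=1$. That algorithm has dispersion $0$ and error at most $4k^{-\alpha}\le4(1+C_0)(k+H)^{-\alpha}$. If $C_0k\le H<\infty$, use Theorem 7 with $b=\lfloor H/(C_0k)\rfloor$, so that $kb\ge(k+H)/(4C_0)$. If $H=\infty$, let $b\to\infty$ in Theorem 7. Q.E.D.

**COROLLARY 10.** *There are absolute constants $c,C>0$ such that the infimum of the errors of the $k$-query algorithms using $B$ bits lies between*

$$c\big(k^{-(1+3\alpha)/2}+(k+B)^{-\alpha}\big)\qquad\text{and}\qquad C\Big(k^{-(1+3\alpha)/2}+\Big(k+\frac B{\log(2k)}\Big)^{-\alpha}\Big).$$

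*Proof.* Take $r=\frac14$ and $q=\frac12$. Such an algorithm has dispersion at most $B$, so Theorem 9 gives the lower bound. For the upper bound, put $b=\lfloor B/(C_0k\log(2k))\rfloor$. Use Theorem 7 if $b\ge1$, and Theorem 8(a) otherwise. Q.E.D.

*Remark.* Theorem 9 is exact in both $k$ and $H$. We have not determined whether the factor $\log(2k)$ in the count of random bits in Corollary 10 is necessary.
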